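# Moving Bumps on Two-dimensional Continuous Attractors with Adaptation: Existence beyond Perturbation Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous attractor neural network (CANN) represents a position by a bump of activity, and spike frequency adaptation can set the bump in motion. In the standard model, with Gaussian couplings, a rectified quadratic firing rate and divisive inhibition, moving bumps are known from truncated expansions and simulations. In this paper we construct them as exact solutions on the plane, without a small parameter. By a moving bump we mean a localized traveling wave in which each neuron is active during a single time interval.

Suppose that the adaptation time constant $\tau_i$ is at least ten times the synaptic time constant $\tau_s$. We prove that a moving bump exists, for weak enough inhibition, if and only if the adaptation strength exceeds $\tau_s/\tau_i$. For smaller ratios this condition is still necessary, and we prove that it is sufficient when the response of a single neuron does not oscillate. The bumps we construct are exactly Gaussian across the direction of motion, and their speed lies between $1/2$ and $3/\sqrt2$ times the perturbative prediction of Fung and Amari. The main step is that one passage through the network preserves strong log-concavity, although the neuronal response changes sign. Stability and uniqueness are not addressed.

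## 1 Introduction

Populations of neurons can encode a continuous quantity, such as a direction or a location, by the position of a localized activity profile. Networks with translation-invariant couplings support a continuum of such profiles (Amari, 1977; Ben-Yishai et al., 1995). When active neurons are gradually suppressed by spike frequency adaptation (SFA), a profile can leave its position and travel with no external input. This spontaneous motion underlies models of anticipative tracking and memory search (Mi et al., 2014; Li et al., 2024).

Fung and Amari (2015) studied this motion in a two-dimensional CANN. They found that the static bump loses translational stability when the adaptation strength $\gamma$ exceeds $\tau_s/\tau_i$. From a Hermite expansion truncated at second order they predicted a moving bump with speed

$$c_{\rm FA}=\frac{2a}{\tau_i}\sqrt{\frac13\Big(\frac{\gamma\tau_i}{\tau_s}-1\Big)},\tag{1}$$

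where $a$ is the range of the couplings. They also predicted that it survives inhibition too strong for a static bump. Their simulations support these predictions, but the truncation error is not controlled. The same holds for the Gaussian projections of Mi et al. (2014) and Li et al. (2024).

Existence theory for traveling pulses in neural fields has relied on explicit solvability or on a separation of scales. Heaviside firing rates allow explicit constructions (Pinto & Ermentrout, 2001; Kilpatrick & Faye, 2014; Dyson, 2025). For smooth nonlinearities on the line, Faye (2013) and Faye and Scheel (2015) obtain pulses when the recovery variable is sufficiently slow. Hastings (2017) widens the parameter range for synaptic depression, using an exponential kernel that reduces the problem to differential equations. In two dimensions, moving bumps have been simulated (Lu et al., 2011), studied near their onset for a Heaviside rate (Coombes et al., 2012), and found in a reduced equation for weak, slow adaptation (Park & Ermentrout, 2018). We know of no earlier existence proof that runs from the onset of motion to arbitrarily strong adaptation for a differentiable firing rate, on the plane or on the line.

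In this paper we give such a proof for the model of Fung and Amari when $\tau_i/\tau_s\ge10$. This range includes the ratio in their phase diagram. For $3<\tau_i/\tau_s<10$ we cover an explicit bounded range of $\gamma$.

The obstacle to a global argument is compactness, since a profile might spread out or split into several bumps. For a quadratic integral equation with a positive kernel, strong log-concavity prevents this. Calvez et al. (2023) use that idea for the infinitesimal model of genetics. Adaptation makes our kernel change sign, so the usual preservation theorems do not apply. We show that Gaussian smoothing also bounds the third derivative of the logarithm of the input, and that this bound compensates for the negative part of the kernel.

We first introduce the model. We then state the theorem, construct the moving solution, and derive its speed and its place in the phase diagram. Three elementary estimates are proved in the Appendix.

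## 2 The Model

Neurons are labeled by $\mathbf x=(x_0,x_1)\in\mathbb R^2$. We measure length in units of $a$ and time in units of $\tau_s$, and put $\tau=\tau_i/\tau_s$. In the rescaled variables of Fung and Amari (2015), the membrane potential $u$, the adaptation current $v$ and the global inhibition $B$ obey

$$\begin{aligned}
\partial_tu&=-u-v+B^{-1}J_2*u_+^2,\\
\tau\,\partial_tv&=-v+\gamma u_+,\\
\tau_B\dot B&=-B+1+\frac{\tilde k}{32\pi}\int u_+^2\,d\mathbf x .
\end{aligned}\tag{2}$$

Here $u_+=\max(u,0)$, $J_2(\mathbf x)=J(x_0)J(x_1)$ and $J(x)=e^{-x^2/2}/\sqrt{2\pi}$. The parameters satisfy $\tau,\tilde k>0$ and $\gamma,\tau_B\ge0$. There is no external input and no synaptic depression.

A *moving bump* with speed $c>0$ is a solution of Eq. (2) with the following properties:

- $B$ is constant, and $u,v$ are bounded $C^1$ functions of $(ct-x_0,x_1)$.
- $0<\int u_+^2\,d\mathbf x<\infty$.
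- For each neuron, the times at which $u>0$ form an interval.

The choice of direction is immaterial by rotational symmetry.

A function $f\ge0$ on the line is *$\kappa$-log-concave* if $f(y)e^{\kappa y^2/2}$ is log-concave. We use three standard facts.

**(F1)** The convolution of a $\kappa_1$-log-concave and a $\kappa_2$-log-concave function is $\kappa$-log-concave, where $1/\kappa=1/\kappa_1+1/\kappa_2$ (Saumard & Wellner, 2014, Proposition 7.1).

**(F2)** Under a $\kappa$-log-concave probability density, $\operatorname{Var}\varphi\le\kappa^{-1}\mathbb E\varphi'^2$ (Brascamp & Lieb, 1976).

**(F3)** Under a density $e^{-\Theta}$ on an open interval of length $\ell$, with $\Theta\in C^2$ and $\Theta''\ge\kappa$, we have $\operatorname{Var}\varphi\le(\pi^2/\ell^2+\kappa/2)^{-1}\mathbb E\varphi'^2$ (cf. Andrews & Ni, 2012).

To check (F3), exhaust the interval by compact ones. On each, the derivative $\chi$ of the first nonconstant Neumann eigenfunction vanishes at the ends and satisfies $-\chi''+\Theta'\chi'+\Theta''\chi=\Lambda\chi$. Hence $\Lambda\int\chi^2=\int(\chi'^2+\frac12\Theta''\chi^2)\ge(\pi^2/\ell^2+\kappa/2)\int\chi^2$.

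## 3 CANNs with SFA

### 3.1 Main Result

**Theorem.** *(i) If $\gamma\tau\le1$, there is no moving bump for any $\tilde k$.*

*(ii) Suppose that $\gamma\tau>1$ and that*

$$\tau\ge10\qquad\text{or}\qquad4\gamma\tau\le(\tau-1)^2 .\tag{H}$$

*Then there are numbers $c,k_*>0$ and a function $U_0$, depending only on $\gamma$ and $\tau$, such that for every $0<\tilde k\le k_*$ the network has the moving bumps*

$$u=\sqrt2\,Bc\;U_0(ct-x_0)\,e^{-x_1^2/4},\qquad B=2\,\frac{1\pm\sqrt{1-\tilde k/k_*}}{\tilde k/k_*}.\tag{3}$$

*The positive part of $U_0$ is $\frac14$-log-concave. With an absolute constant $K$,*

$$\frac{\gamma\tau-1}{3}\le c^2\tau^2\le6(\gamma\tau-1),\qquad \frac1K\le\Big(1+\frac\gamma\tau\Big)k_*\le K .\tag{4}$$

*(iii) For fixed $\tau>3$, the speeds of these bumps satisfy $c^2\tau^2/(\gamma\tau-1)\to1$ as $\gamma\downarrow1/\tau$.*

The second alternative in (H) says that the impulse response of an active neuron does not oscillate. Together with $\gamma\tau>1$, either alternative implies $\tau>3$.

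### 3.2 Moving Frame and Threshold

Put $y=ct-x_0$, $u=BcU$ and $v=Bc^2V$. The first two lines of Eq. (2) become

$$\partial_yU+\alpha U+V=J_2*U_+^2,\qquad\partial_yV+\beta V=\omega^2U_+,\tag{5}$$

where $\alpha=1/c$, $\beta=1/(c\tau)$ and $\omega^2=\gamma/(c^2\tau)$. We also define

$$\lambda=\frac{\alpha+\beta}2,\qquad\zeta=\frac{\alpha-\beta}2,$$

$$\delta=\omega^2-\beta^2=\frac{\gamma\tau-1}{c^2\tau^2},\qquad\Omega^2=\omega^2-\zeta^2=\frac{4\gamma\tau-(\tau-1)^2}{4c^2\tau^2}.$$

An active neuron is a linear filter, governed by the operator

$$Q(\partial)=(\partial+\alpha)(\partial+\beta)+\omega^2=(\partial+\lambda)^2+\Omega^2=\partial^2+2\lambda(\partial+\beta)+\delta .$$

Let $S(s)=\sin(\Omega s)/\Omega$. This means $s$ if $\Omega^2=0$, and $\sinh(|\Omega|s)/|\Omega|$ if $\Omega^2<0$. For $s\ge0$ put

$$G(s)=e^{-\lambda s}S(s),\qquad g=G'+\beta G=e^{-\lambda s}(S'-\zeta S),$$

and let both kernels vanish for $s<0$. We have $g(0)=1$, and $|g|\le1$ because $g^2+\omega^2G^2$ is nonincreasing on $[0,\infty)$. For a bounded input $h$, the functions $w=g*h$ and $W=G*h$ solve

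$$w'+\alpha w+\omega^2W=h,\qquad W'+\beta W=w.\tag{6}$$

This is the only solution that stays bounded as $y\to-\infty$. It satisfies $Q(\partial)W=h$ and $Q(\partial)w=h'+\beta h$. The Fourier transform of $g$ obeys

$$\hat g(\xi)=\frac{\beta+i\xi}{Q(i\xi)},\qquad\operatorname{Im}\hat g(\xi)=\frac{\xi(\delta-\xi^2)}{|Q(i\xi)|^2}.\tag{7}$$

*Proof of part (i).* Consider a moving bump, and let $r=U_+^2$ and $h=J_2*r>0$. Fix $x_1$. If $U\le0$ on a half-line $(-\infty,y_1]$, then boundedness and Eq. (5) give $V=0$ there, and then $U>0$ there. This is a contradiction, so the interval on which $U>0$ extends to $-\infty$. On that interval Eq. (5) is the linear system (6). Hence $U=g*h$ wherever $r>0$, with convolution in $y$. It follows that

$$\int r\,\partial_y(g*h)=\tfrac13\int\partial_y(U_+^3)=0 .$$

By Plancherel's formula and Eq. (7),

$$\iint\frac{\xi^2(\xi^2-\delta)}{|Q(i\xi)|^2}\,e^{-(\xi^2+\xi_1^2)/2}\,|\hat r(\xi,\xi_1)|^2\,d\xi\,d\xi_1=0 .$$

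This forces $\delta>0$, that is, $\gamma\tau>1$. ∎

This is a phase argument of a kind familiar in feedback theory (cf. Angeli, 2006).

For existence, we look for solutions $(U,V)=\sqrt2e^{-x_1^2/4}\,(U_0(y),V_0(y))$. Since $J*(2e^{-x^2/2})=\sqrt2e^{-x^2/4}$, Eq. (5) reduces exactly to

$$U_0'+\alpha U_0+V_0=J*(U_0)_+^2,\qquad V_0'+\beta V_0=\omega^2(U_0)_+ .\tag{8}$$

The last line of Eq. (2) becomes $B=1+\tilde kB^2/(4k_*)$, where

$$k_*=\frac{2\sqrt{2\pi}}{c^2M},\qquad M=\int(U_0)_+^2\,dy.\tag{9}$$

Its roots are those in Eq. (3). It remains to solve Eq. (8) for some $c$.

From now on we assume $\gamma\tau>1$ and (H), so $\zeta>0$. The kernel $g$ has a first positive zero $s_0$, determined by $S'(s_0)=\zeta S(s_0)$. If $\Omega^2>0$, then $\Omega s_0<\pi/2$. The identity $S'^2+\Omega^2S^2=1$ gives $S(s_0)=1/\omega$, and therefore

$$g(s)=\omega e^{-\lambda s}S(s_0-s),\qquad\omega s_0\le\pi/2 .\tag{10}$$

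The length $s_0$ is proportional to $c$, while $\delta$ and $\Omega^2$ are proportional to $c^{-2}$. Hence the conditions

$$\delta\le3,\qquad\Omega^2\le2,\qquad s_0\le2.9\tag{11}$$

define an interval of speeds $[c_1,c_2]$. At $c_2$ we have $s_0=2.9$, and at $c_1$ we have $\delta=3$ or $\Omega^2=2$. Eq. (10) gives $\omega<1$ at $c_2$, so $0<c_1<c_2$.

We will need two more inequalities:

$$s_0>\tfrac12\quad\text{and}\quad\zeta+\tfrac13s_0\ge0.37,\qquad\text{if }\Omega^2>0\text{ and }c\in[c_1,c_2].\tag{12}$$

In this case $\tau\ge10$, so $\beta\le2\zeta/9\le2\omega/9$. Then $\delta\le3$ gives $\omega<2$, and $s_0\ge S(s_0)=1/\omega>\frac12$. For the second inequality, put $s_1=\pi/(2\sqrt2)>1.11$. The case $s_0\ge s_1$ is clear. If $s_0<s_1$, it follows from $\zeta=\Omega\cot\Omega s_0\ge\sqrt2\cot(\sqrt2s_0)\ge2(s_1-s_0)$.

### 3.3 Shape of the Activity Profile

We describe an input $h>0$ by its logarithmic slope $m=-h'/h$. Let $\mathcal K$ be the set of functions $m$ with Lipschitz derivative such that $m(0)=0$ and

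$$\tfrac13\le m'\le1,\qquad|m''|\le2(1-m')\sqrt{m'-\tfrac13}\quad\text{a.e.}\tag{13}$$

The last bound is a bounded concave function of $m'$. So $\mathcal K$ is convex, and it is compact in $C^1_{\rm loc}(\mathbb R)$. The first lemma passes from activity to input.

**Lemma 1.** *If $f$ is $\frac14$-log-concave and $\int f>0$, then $m=-(\log J*f^2)'$ satisfies Eq. (13).*

*Proof.* Fix $y$. The probability density proportional to $J(y-t)f(t)^2$ is $\frac32$-log-concave in $t$. Let $X$ be $t$ minus its mean, and put $\mu_2=\mathbb EX^2$ and $\mu_3=\mathbb EX^3$. Differentiation gives $m'=1-\mu_2$ and $m''=-\mu_3$.

Put $\varphi=X+\mu_3X^2/(4\mu_2^2)$ and $Z=\mu_2+\mu_3^2/(4\mu_2^2)$. Then $\operatorname{Cov}(\varphi,X)=Z$ and $\mathbb E\varphi'^2=Z/\mu_2$. By the Cauchy–Schwarz inequality and (F2), $Z^2\le\mu_2\operatorname{Var}\varphi\le\frac23Z$. Thus $Z\le\frac23$, which gives Eq. (13). ∎

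For $q=m'$ we have the identity

$$q^2\big(q-\tfrac14\big)-(1-q)^2\big(q-\tfrac13\big)=\tfrac1{12}(5q-2)^2 .$$

So Eq. (13) implies $|m''|\le2m'\sqrt{m'-1/4}$. Equivalently,

$$m+\sqrt{m'-\tfrac14}\quad\text{and}\quad m-\sqrt{m'-\tfrac14}\quad\text{are nondecreasing.}\tag{14}$$

We now pass from input back to activity. Given $m\in\mathcal K$ and $c\in[c_1,c_2]$, let $h=\exp(-\int_0^ym)$, $w=g*h$ and $W=G*h$. For real $d$, define

$$D_d=(\partial+\lambda+d)^2+\tfrac14=Q(\partial)+2d(\partial+\lambda)+d^2+\tfrac14-\Omega^2 .\tag{15}$$

Where $w>0$, we have $D_dw/w=(\log w)''+(w'/w+\lambda+d)^2+\frac14$. To prove $(\log w)''\le-\frac14$ at a point, it is therefore enough to find one $d$ with $D_dw\le0$ there.

**Lemma 2.** *Suppose that $w\ge0$ on $(-\infty,y]$, and put $b_0=\beta-m(y)$. Then $D_dw(y)\le0$ for some real $d$. If $\Omega^2>0$ and $b_0>0$, it can be chosen so that $d\le0$ or $d<\frac12-b_0$.*

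*Proof.* Let $y_0=y-s_0$ and $b=\lambda-m(y_0)$. For $x\le s_0$ define

$$n(x)=m(y_0+x)-m(y_0),\qquad j(x)=\sqrt{n'(x)-\tfrac14},\qquad E(x)=e^{\lambda x}\frac{h(y_0+x)}{h(y_0)} .$$

Then $E'/E=b-n$. Write $d=\eta-b$, with $\eta$ to be chosen. At the point $y_0+x$ we have $D_dh=h\Phi$, where

$$\Phi=(n-\eta)^2-j^2=(n-j-\eta)(n+j-\eta).$$

By Eq. (10), $D_dw(y)$ is a positive multiple of $I_+-I_-$, with

$$I_+=\int_0^{s_0}SE\Phi\,dx,\qquad I_-=\int_0^\infty S(t)E(-t)\Phi(-t)\,dt=\frac{D_dW(y_0)}{h(y_0)} .$$

By Eq. (14), both factors of $\Phi$ are nondecreasing. Hence $\Phi\ge0$ on $(-\infty,0]$ whenever $\eta\ge j(0)$.

*Step 1: the positive lobe of $g$.* Let $\langle\cdot\rangle_\theta$ denote the average on $(0,s_0)$ with weight $e^{\theta x}SE$. Since $(\log S)''=-1/S^2$, this weight is $\frac13$-log-concave. So (F3) holds with the constant $P=(\pi^2/s_0^2+1/6)^{-1}$, and $P<\frac34$ because $s_0\le2.9$. As $n'\in[\frac13,1]$, for every $\theta$ we get

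$$\langle j^2\rangle_\theta-\operatorname{Var}_\theta n\ \ge\ \big\langle n'-\tfrac14-Pn'^2\big\rangle_\theta\ \ge\ \tfrac1{12}-\tfrac P9\ >\ 0 .\tag{16}$$

Put $\bar n=\langle n\rangle_0$ and take $\eta=\max(\bar n,j(0))$. We claim that $I_+\le0$. If $\eta=\bar n$, this is Eq. (16) with $\theta=0$.

Suppose instead that $\eta=j(0)>\bar n$. The second factor of $\Phi$ is then nonnegative on $[0,s_0]$. So there is a point $x_*$ such that, on this interval, $\Phi\le0$ before $x_*$ and $\Phi\ge0$ after it. If $n(s_0)\le\eta$, then $\Phi\le0$ throughout. Otherwise we can choose $\theta>0$ with $\langle n\rangle_\theta=\eta$, and Eq. (16) gives

$$I_+\le\int_0^{s_0}e^{\theta(x-x_*)}SE\Phi\,dx\le0 .$$

If $\Omega^2\le0$, then $S\ge0$ on $[0,\infty)$, so $I_-\ge0$ and the lemma is proved. We assume from now on that $\Omega^2>0$.

*Step 2: preparation for an oscillating kernel.* If $b_0\le0$ and $\Omega^2>\frac14$, we take $d=0$ instead. Indeed, Eq. (15) gives $D_0w(y)=b_0h(y)+(\frac14-\Omega^2)w(y)\le0$. We may therefore assume that $b_0>0$ or $\Omega^2\le\frac14$.

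Suppose that $b_0>0$. By Eq. (12),

$$b=b_0+\zeta+n(s_0)\ge b_0+0.37 .\tag{17}$$

In this case we replace $\eta$ by $\max(\bar n,j(0),0.36)$, and check that $I_+\le0$ still holds. If $\eta$ has changed, then $\bar n<0.36=\eta$. The weight $SE$ is increasing on $(0,s_0)$ and $n(x)\ge x/3$ there, so $\bar n\ge s_0/6$. Thus $\frac12<s_0<2.16$, and Eq. (16) gives

$$\langle\Phi\rangle_0\le\Big(0.36-\frac{s_0}6\Big)^2+\frac{s_0^2}{9\pi^2}-\frac1{12}.$$

The right-hand side is convex in $s_0$ and negative at both $\frac12$ and $2.16$. So $I_+\le0$.

If $\eta=\bar n$, then $d<0$ by Eq. (17). Otherwise $\eta\le\sqrt3/2<0.87$, so $d<\frac12-b_0$. This is the last assertion of the lemma.

*Step 3: the remaining lobes.* It remains to show that $I_-\ge0$. Let $T=\pi/\Omega$. Appendix A proves the following fact. Suppose that $A$ is integrable and decreases from $A(0)=1$ to $0$. If $\Omega^2>\frac14$, suppose also that $A(t)\le e^{-0.36t-t^2/6}$. Then

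$$\big(\Omega^2-\tfrac14\big)\int_0^XSA\,dt\le1-A(X)\qquad\text{for }X=2T,4T,\dots,\infty .\tag{18}$$

First let $d\ge0$. By Eq. (6), $W\ge0$ and $W'+\lambda W=w+\zeta W\ge0$ at $y_0$. So Eq. (15) gives

$$I_-\ge1-\big(\Omega^2-\tfrac14\big)\frac{W(y_0)}{h(y_0)},\qquad\frac{W(y_0)}{h(y_0)}=\int_0^\infty S(t)E(-t)\,dt .$$

If $\Omega^2\le\frac14$, this lower bound is positive. Otherwise $b\ge0.37$, and Eq. (18) applies with $A(t)=E(-t)$ and $X=\infty$.

Now let $d<0$, and put $A(t)=e^{-d\,t}E(-t)$. Then $A'/A=-\eta+n(-t)\le-\eta-t/3$, so Eq. (18) applies. Moreover $A''+A/4=A(t)\Phi(-t)\ge0$. Consider

$$N(X)=\int_0^XS\,\big(A''+\tfrac14A\big)\,dt .$$

This function rises and then falls between consecutive multiples of $2T$. At those multiples, integration by parts gives

$$N(X)=1-A(X)-\big(\Omega^2-\tfrac14\big)\int_0^XSA\,dt\ge0 .$$

Hence $N\ge0$ everywhere, and $I_-=\int_0^\infty e^{-|d|t}N'(t)\,dt=|d|\int_0^\infty e^{-|d|t}N(t)\,dt\ge0$. ∎

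The next lemma restores the rectification.

**Lemma 3.** *The function $w$ is positive on a half-line $(-\infty,y_*)$, with $y_*<\infty$, and changes sign at $y_*$. Its first lobe $f=w\,\mathbf 1_{(-\infty,y_*)}$ is $\frac14$-log-concave, and depends continuously in $L^2$ on $(m,c)\in\mathcal K\times[c_1,c_2]$. The system*

$$U_0'+\alpha U_0+V_0=h,\qquad V_0'+\beta V_0=\omega^2(U_0)_+\tag{19}$$

*has a $C^1$ solution that vanishes at $\pm\infty$ and satisfies $(U_0)_+=f$.*

*Proof.* For $s\ge0$ we have $e^{m(y)s-s^2/2}\le h(y-s)/h(y)\le e^{m(y)s}$. Since $g(0)=1$ and $|g|\le1$, it follows that $|m|w/h\to1$ as $y\to-\infty$, uniformly in $(m,c)$. So $w$ is positive on a maximal half-line $(-\infty,y_*)$, and Lemma 2 shows that $f$ is $\frac14$-log-concave.

If $y_*=\infty$, then $w$ has Gaussian decay, while $W$ is at least a positive multiple of $e^{-\beta y}$ for $y\ge0$. This contradicts the bound $\omega^2\int_y^\infty W\le w(y)+\int_y^\infty h$, which follows from Eq. (6).

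If $w'(y_*)<0$, then $w$ changes sign. If $w'(y_*)=0$, Lemma 2 gives $w''(y_*)\le0$, and positivity on the left forces $w''(y_*)=0$. The equation $Q(\partial)w=(\beta-m)h$ then gives $m(y_*)=\beta$ and $w'''(y_*)=-m'(y_*)h(y_*)<0$. So $w$ changes sign in this case too. Hence $y_*$ is continuous in $(m,c)$. The uniform Gaussian decay at $-\infty$ now gives continuity of $f$ in $L^2$.

Put $h_*=h(y_*)$ and $V_*=\omega^2W(y_*)=h_*-w'(y_*)\ge h_*$. We claim that

$$h(y_*+t)\le V_*e^{-\beta t}\qquad(t\ge0).\tag{20}$$

With $b_0=\beta-m(y_*)$, we have $e^{\beta t}h(y_*+t)\le h_*e^{b_0t-t^2/6}$. This proves the claim if $b_0\le0$.

Suppose that $b_0>0$. Then $\Omega^2>0$, because otherwise $w=G*[(\beta-m)h]$ would be positive at $y_*$. Lemma 2 and Eq. (15) give $b_0h_*+2d\,w'(y_*)\le0$. So $d>0$, and hence $d<\frac12-b_0$. It follows that $b_0<\frac12$ and

$$V_*\ge(1+b_0)h_*\ge e^{3b_0^2/2}h_* .$$

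Since $b_0t-t^2/6\le3b_0^2/2$, the claim holds.

Set $(U_0,V_0)=(w,\omega^2W)$ for $y\le y_*$. For $y\ge y_*$, set $V_0=V_*e^{-\beta(y-y_*)}$ and solve $U_0'+\alpha U_0=h-V_0$ with $U_0(y_*)=0$. By Eq. (20), $U_0\le0$ there. This pair solves Eq. (19). ∎

### 3.4 Moving Solution

Lemmas 1 and 3 show that the network maps the class $\mathcal K$ into itself, up to a displacement. We must choose $c$ so that the displacement vanishes. For $f$ as in Lemma 3, put $r=f^2$ and

$$C(t)=\int r(y)\,(J*r)(y+t)\,dy,\qquad R=g*C .$$

The function $C$ is even, and it is $\frac15$-log-concave by (F1).

**Lemma 4.** *(a) If $c=c_2$, then $R'(t)>0$ for all $t\le0$. (b) If $c=c_1$, then $R'(t)<0$ for some $t\le0$.*

The two parts are proved in Appendices B and C.

*Proof of existence in part (ii).* Given $(m,c)\in\mathcal K\times[c_1,c_2]$, take $f$ from Lemma 3. Let $z$ be the unique maximum point of $J*f^2$, and define

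$$\tilde m(y)=-(\log J*f^2)'(y+z),\qquad\tilde c=\max\{c_1,\min\{c_2,c-z\}\}.$$

By Lemmas 1 and 3, $(m,c)\mapsto(\tilde m,\tilde c)$ is a continuous map of $\mathcal K\times[c_1,c_2]$ into itself. The Schauder–Tychonoff theorem gives a fixed point.

At the fixed point, $J*f^2$ is a positive multiple of $h(\cdot-z)$. Multiplying $h$, $w$, $W$ and $f$ by one positive constant, we can arrange that $J*f^2=h(\cdot-z)$. Then

$$R(t)=\int f(y)^2\,w(y+t-z)\,dy,\qquad R'(z)=\int_{-\infty}^{y_*}w^2w'\,dy=0 .$$

For $t\le z$ we may replace $w$ by $f$ in the first integral. The resulting function of $t$ is $\frac16$-log-concave by (F1), and it is maximal at $t=z$ by Hölder's inequality. Hence $R'\ge0$ on $(-\infty,z]$.

If $z<0$, then $\tilde c=c$ forces $c=c_2$, and $R'(z)=0$ contradicts Lemma 4(a). If $z>0$, then $c=c_1$, and $R'\ge0$ on $(-\infty,0]$ contradicts Lemma 4(b). Therefore $z=0$ and $h=J*f^2$. The solution of Eq. (19) then solves Eq. (8), and Eq. (3) is a moving bump. ∎

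### 3.5 Intrinsic Speed

We now prove the first estimate in Eq. (4), which says that $\frac16\le\delta\le3$. The upper bound is part of Eq. (11).

For the lower bound, note that $\hat C=e^{-\xi^2/2}|\hat r|^2\ge0$, and put $d\nu=\hat C\,d\xi/(2\pi|Q(i\xi)|^2)$. By Eq. (7), the condition $R'(0)=0$ reads

$$\delta=\frac{\int\xi^4\,d\nu}{\int\xi^2\,d\nu}.\tag{21}$$

It follows that $\delta\int(\delta-\xi^2)\,d\nu=\int(\delta-\xi^2)^2d\nu\ge0$. Therefore

$$C(0)-2\lambda R(0)=\int\big[(\delta-\xi^2)^2+2\lambda\beta(\delta-\xi^2)\big]d\nu\ge0 .$$

Evaluating $Q(\partial)R=C'+\beta C$ at $0$ gives $R''(0)+\delta R(0)=\beta\,[C(0)-2\lambda R(0)]\ge0$. In terms of $f$, this is

$$2\int ff'^2\le\delta\int f^3 .\tag{22}$$

On the other hand, log-concavity gives $3\int ff'^2=\int f(f'^2-ff'')\ge\frac14\int f^3$, with integrals over $(-\infty,y_*)$. Hence $\delta\ge\frac16$. ∎

The limit in part (iii) is derived in Appendix D.

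### 3.6 Phase Diagram

We turn to the second estimate in Eq. (4). By the speed bounds, $1+c^2$ and $1+\gamma/\tau$ are comparable up to absolute constants. By Eq. (9), it is enough to show that $M$ is comparable to $1+\alpha^2$. Let $F=\max f$.

For the lower bound, $|g|\le1$ gives $F\le\int h=M$, and log-concavity gives $M\le2\sqrt\pi F^2$. At the maximum of $f$, Eq. (8) gives $\alpha F\le\max h\le\min(F^2,M)$. Hence

$$M\ge\max\Big(\frac1{2\sqrt\pi},\ \alpha^2\Big).\tag{23}$$

For the upper bound, apply Eq. (6) with input $C$. Since $R'(0)=0$, $\omega^2=\beta^2+\delta$ and $R(-s)\le R(0)e^{-s^2/12}$ for $s\ge0$, we get

$$C(0)=\alpha R(0)+\omega^2\int_0^\infty e^{-\beta s}R(-s)\,ds\le\big(\alpha+\beta+\delta\sqrt{3\pi}\big)R(0)\le(2\alpha+10)FM .$$

Also $M^2=\int C\le\sqrt{10\pi}\,C(0)$. Finally, Eq. (22) and the Cauchy–Schwarz inequality give $F^3=\frac32\int f^2|f'|\le2\int f^3\le2FM$. Together these yield

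$$F^2\le2M,\qquad M\le20\pi(2\alpha+10)^2 .\tag{24}$$

This completes the proof of part (ii). ∎

We can compare $k_*$ with the range of static states. A nonzero static solution in $L^2$ is positive and satisfies $(1+\gamma)Bu=J_2*u^2$. Young's inequality gives $(1+\gamma)B\le\|u\|_2/\sqrt{4\pi}$, while the equation for $B$ gives $B\ge\sqrt{\tilde k/(8\pi)}\,\|u\|_2$. So static activity of any shape requires $\tilde k\le2/(1+\gamma)^2$.

Under the hypotheses of part (ii), the network therefore has a moving bump and no nonzero static solution in $L^2$ whenever

$$\frac2{(1+\gamma)^2}<\tilde k\le\frac1{K(1+\gamma/\tau)} .$$

This range is nonempty once $\gamma$ exceeds an absolute constant.

## 4 Discussion

### 4.1 Comparison with the Perturbative Approach

In physical units, the bumps constructed here have speed

$$c=\frac a{\tau_i}\sqrt{\frac{\gamma\tau_i/\tau_s-1}{\delta}},\qquad\frac16\le\delta\le3 .$$

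Eq. (1) corresponds to $\delta=\frac34$, so $\frac12\le c/c_{\rm FA}\le3/\sqrt2$ throughout the range (H). Eq. (21) explains why a few modes capture the dependence on the parameters. The number $\delta$ is a weighted mean square wavenumber of the activity profile, and the width of that profile stays comparable to $a$. At the onset of motion $\delta\to1$, so Eq. (1) overestimates the speed there by the factor $2/\sqrt3$.

The anisotropy of these bumps is purely longitudinal. Across the direction of motion they have exactly the Gaussian profile of the static bump. The reduction to Eq. (8) works with any number of transverse Gaussian factors, so the construction also gives moving bumps on the line and in every higher dimension.

### 4.2 Limitations

The theorem concerns existence. We do not prove that the bumps are stable or unique, and $k_*$ is the inhibition limit of the constructed family only. The edge of the moving phase seen in simulations also depends on stability, and hence on $\tau_B$.

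Part (i) does not exclude pulsating motion, or waves in which a neuron is active more than once. For $\tau<10$, existence remains open when $4\gamma\tau>\max\{4,(\tau-1)^2\}$. Synaptic depression is not covered, because it destroys both the transverse factorization and the linear response of an active neuron.

## Conclusion

For the two-dimensional Gaussian CANN with SFA and $\tau_i\ge10\tau_s$, moving bumps exist under weak enough inhibition exactly when $\gamma>\tau_s/\tau_i$, with no upper limit on $\gamma$. For the bumps constructed here, the speed and the tolerated inhibition are determined up to absolute constants. The mechanism is a balance of curvatures. Squaring sharpens the profile, and Gaussian smoothing makes it regular enough that the sign-changing response of an adapting neuron cannot split it.

## Appendix

### A. Derivation of Eq. (18)

The left-hand side of Eq. (18) equals

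$$\Big(1-\frac1{4\Omega^2}\Big)\int_0^{\Omega X}\sin\theta\;A(\theta/\Omega)\,d\theta .$$

Since $A$ decreases, the integral is nonnegative and is at most its part over $[0,\pi]$. This settles the case $\Omega^2\le\frac14$.

If $\frac14<\Omega^2\le2$, the prefactor is at most $\frac78$, and $A(\theta/\Omega)\le e^{-\theta/4-\theta^2/12}$. Substituting $\theta=\pi/2+x$ gives

$$\int_0^\pi\sin\theta\,e^{-\theta/4-\theta^2/12}d\theta=e^{-\pi/8-\pi^2/48}\int_{-\pi/2}^{\pi/2}\cos x\,\cosh\Big(\frac{3+\pi}{12}x\Big)e^{-x^2/12}dx .$$

The constant in front is less than $0.55$. Because $\cosh t\le e^{t^2/2}$, the factor multiplying $\cos x$ is at most $e^{x^2/20}\le1+0.054x^2$ on this interval. Also $\int_{-\pi/2}^{\pi/2}x^2\cos x\,dx=\pi^2/2-4$. So the expression is less than $0.55\times2.051<1.129$.

Finally, $A(X)\le e^{-\pi/2-\pi^2/3}<0.008$, and $\frac78\times1.129+0.008<1$. ∎

### B. Displacement at the Largest Speed

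We prove Lemma 4(a). Here $s_0=2.9$. Define an increasing function on $(-\infty,s_0]$ by

$$\chi(x)=x\quad(x\le0),\qquad\chi(x)=\frac{2s_0}\pi\sin\frac{\pi x}{2s_0}\quad(0\le x\le s_0).$$

We have $S\ge\chi$ on $[0,s_0]$, because $\Omega^2\le\pi^2/(4s_0^2)$. We also have $G(t)\le t$ for $t\ge0$. By Eq. (10), $g(s)\ge\omega e^{-\lambda s_0}\chi(s_0-s)$ for all $s\ge0$.

Fix $t\le0$. Then $R'(t)=C(t)\,\mathbb E\,g(Y)$, where $Y\ge0$ is a random variable with

$$\mathbb P(Y>s)=\frac{C(|t|+s)}{C(|t|)}\le e^{-s^2/10}.$$

Since $\chi$ increases, it suffices to prove $\mathbb E\chi(s_0-X)>0$ when $\mathbb P(X>s)=e^{-s^2/10}$.

This variable has mean $\sqrt{5\pi/2}$. On $[0,2.9]$ its density is at most $\frac s5(1-\frac{s^2}{15})$. Using $\chi(x)\ge x-\pi^2x_+^3/(24s_0^2)$, we obtain

$$\mathbb E\chi(s_0-X)\ge s_0-\sqrt{\frac{5\pi}2}-\frac{\pi^2s_0^3}{2400}\Big(1-\frac{s_0^2}{105}\Big)>0.097-0.093>0 .\qquad∎$$

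### C. Displacement at the Smallest Speed

We prove Lemma 4(b). Suppose that $R'\ge0$ on $(-\infty,0]$. Let $T=\pi/\Omega$ if $\Omega^2>0$. Otherwise let $T=\infty$, and omit the terms containing $e^{-\lambda T}$ below. Put $\psi=-C'$. For finite $T$ we have $g(s+T)=-e^{-\lambda T}g(s)$. So in both cases

$$\int_0^Tg\psi\,ds=R'(0)+e^{-\lambda T}R'(-T)\ge0 .$$

Write $C=J*\mu$, where $\mu(t)=\int r(y)r(y+t)\,dy$ is even and log-concave. Then

$$\psi(s)=2J(s)\int_0^\infty|\mu'(t)|\,e^{-t^2/2}\sinh(st)\,dt .$$

With $\phi(s)=se^{-s^2/2}$, the ratio $\psi/\phi$ is therefore positive and increasing. On $(0,T)$ the kernel $g$ changes sign once, from positive to negative. It follows that

$$I:=\int_0^Tg\phi\,ds\ge0 .$$

We show that $I<0$ in each of the two cases that can occur at $c_1$.

**Case $\delta=3$, $\Omega^2\le2$.** Use $2\lambda g=-G''-3G$ and $\phi''+3\phi=s^3e^{-s^2/2}$. Integration by parts gives

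$$2\lambda I=e^{-\lambda T}\phi(T)-\int_0^TG(s)\,s^3e^{-s^2/2}ds .$$

This is negative if $T=\infty$. For finite $T$ we have $G\ge e^{-\lambda T}S$ on $[0,T]$. The ratio of the integral to the first term is then at least

$$\frac1{\pi\Omega^4}\int_0^\pi\theta^3\sin\theta\;e^{(\pi^2-\theta^2)/(2\Omega^2)}d\theta\ \ge\ \frac1{4\pi}\int_0^\pi\theta^3\sin\theta\,\Big(1+\frac{\pi^2-\theta^2}4\Big)d\theta=\frac{9\pi^2}8-9>1 .$$

**Case $\Omega^2=2$.** Here $\tau\ge10$, so $\beta\le\frac2{11}\lambda$. Put $p(s)=\sin(\sqrt2s)\,e^{-s^2/2}$ and

$$L(s)=\int_0^s(1-t^2)p(t)\,dt-\tfrac2{11}\,s\,p(s).$$

Using $g=G'+\beta G$ and integrating by parts, we get

$$-\sqrt2\,I=\int_0^Te^{-\lambda s}(1-s^2-\beta s)\,p\,ds\ \ge\ e^{-\lambda T}L(T)+\lambda\int_0^Te^{-\lambda s}L\,ds .$$

It suffices to show that $L>0$ on $(0,T]$. At the endpoint,

$$\frac{L(T)}{\sqrt2}=e^{-\pi^2/16}\int_{-\pi/2}^{\pi/2}\cos x\,\cosh\frac{\pi x}4\;e^{-x^2/4}dx-1-e^{-\pi^2/4}.$$

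Since $\log\cosh t\ge t^2/2-t^4/12$, the factor multiplying $\cos x$ is at least

$$1+\Big(\frac{\pi^2}{32}-\frac14\Big)x^2-\frac{\pi^4}{3072}x^4 .$$

The second and fourth moments of $\cos x$ on this interval are $\pi^2/2-4$ and $\pi^4/8-6\pi^2+48$. So the integral exceeds $2.024$, and

$$L(T)>\sqrt2\,(0.5396\times2.024-1.0849)>0.01 .$$

With $\theta=\sqrt2s$, we have

$$L'=\tfrac2{11}\,p\,\Big[\tfrac92\big(1-\tfrac12\theta^2\big)-\theta\cot\theta\Big].$$

The bracket is convex in $\theta^2$, because $1-\theta\cot\theta$ has nonnegative Taylor coefficients. It is positive at $\theta=0$ and negative at $\theta=2.92$. Thus $L$ rises from $0$ and then falls on $0\le\theta\le2.92$.

It remains to check the interval $2.92\le\theta\le\pi$. There $s>1$, and $s\,p(s)$ is decreasing and less than $0.054$. Hence $L(s)\ge L(T)-\frac2{11}\times0.054>0$. ∎

### D. Intrinsic Speed at the Onset of Motion

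We prove part (iii). Fix $\tau>3$ and let $\gamma\downarrow1/\tau$. Then $\Omega^2<0$ eventually, and $c\to0$ by Eq. (4). So $\alpha,\beta\to\infty$, while $\delta$ stays bounded.

Translate $f$ so that its maximum is at $0$, and put $\bar f=f/(2\lambda)$. By Eqs. (23) and (24), $\bar f$ is bounded by a fixed multiple of $e^{-y^2/8}$, and $\int\bar f^2$ stays away from $0$. Every sequence therefore has a subsequence along which $\bar f^2$ converges weakly to some $r_0\ne0$.

By Eq. (7), $2\lambda\hat g\to1$ pointwise. Also $|2\lambda\hat g|\le2$, because $\operatorname{Re}(1/\hat g)\ge\alpha$. Hence

$$\frac w{2\lambda}=(2\lambda g)*J*\bar f^2\ \longrightarrow\ f_0:=J*r_0>0$$

uniformly. This forces $y_*\to\infty$, so $\bar f\to f_0$ and $f_0=J*f_0^2$.

Suppose that $-(\log f_0)''$ takes values in $[\kappa_-,\kappa_+]$. This holds initially with $[\frac14,1]$. By (F2) and the Cramér–Rao inequality, the variance $\mu_2$ in the proof of Lemma 1 lies between $1/(1+2\kappa_+)$ and $1/(1+2\kappa_-)$. So we may replace each $\kappa_\pm$ by $2\kappa_\pm/(1+2\kappa_\pm)$. Iteration gives $-(\log f_0)''=\frac12$.

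Consequently $\hat C/\hat C(0)\to e^{-3\xi^2/2}$, with the bound $e^{-\xi^2/2}$. Since $Q$ has real roots tending to $-\infty$, the ratio $|Q(i\xi)|/Q(0)$ is at least $1$ and tends to $1$. Dominated convergence in Eq. (21) gives

$$\delta\to\frac{\int\xi^4e^{-3\xi^2/2}\,d\xi}{\int\xi^2e^{-3\xi^2/2}\,d\xi}=1 .\qquad∎$$
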